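\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{Th}{Theorem}
\newtheorem{Cor}{Corollary}
\newtheorem{Lem}{Lemma}
\newtheorem{Ass}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\VG}{V_{\rm GLS}}
\newcommand{\VO}{V_{\rm OLS}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cQ}{\mathcal{Q}}

\begin{document}

\title{\bf When is the generalized least squares bound attainable in high-dimensional covariance regression?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Covariance regression expresses the covariance matrix of $p$ responses as a linear function of $q$ covariates. Kim and Zhang (2024) based inference on ordinary least squares and left open whether the smaller variance of generalized least squares (GLS) can be reached in high dimensions. We find the order of the sample size $n$ at which it can be reached for a single coefficient, assuming eigenvalues bounded above and below, a known mean and a known covariate law. For Gaussian responses without sparsity, the condition is $n\gg p+\log q$ under their positive definiteness constraint, and $n\gg p\min(q,p+\log q)$ without that constraint. We also find the threshold under group and element-wise sparsity. These conditions are sufficient for weakly dependent covariates, and necessary for uniform binary covariates. If $r\ge2$ uniform binary covariates may affect the responses and Gaussianity is replaced by moment conditions, the threshold rises to $2^rp^2+r\log(eq/r)$, however sparse the coefficients are. Our threshold-attaining estimators use an exhaustive search. For Gaussian responses with an $\ell_1$-accurate pilot estimator, a convex program attains the bound without knowledge of the covariate law.
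\end{abstract}

\section{Introduction}

A co-expression quantitative trait locus (QTL) is a genetic variant that changes the covariance between the expression levels of two genes. Studies that look for such variants have many genes, many variants and few subjects. The variance with which one effect can be estimated therefore decides what can be discovered.

Several regression models for covariance matrices are available. Anderson (1973) studied linear covariance structures, Hoff and Niu (2012) used quadratic functions of the covariates, and Zou et al.\ (2017) used known similarity matrices. Kim and Zhang (2024) let the covariance depend linearly on high-dimensional subject-level covariates, and later considered a Cholesky parameterization (Kim and Zhang, 2026). In the linear model they regress each product of two responses on the covariates and debias each regression separately. This ignores the correlation among the products and their dependence in variance on the covariates. They pointed out that generalized least squares (GLS) may be more efficient, that it calls for the covariances of all pairs of products, and that inference in this setting remained open.

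In fixed dimension, the GLS variance is the semiparametric efficiency bound (Chamberlain, 1987), and estimated weights attain it (Carroll, 1982; Robinson, 1987; Browne, 1984). Estimated fourth-moment weights can nevertheless do worse than equal weights in small samples (Altonji and Segal, 1996), and Robins and Ritov (1997) showed that efficiency bounds need not be uniformly attainable with high-dimensional covariates. Under sparsity, Jankov\'a and van de Geer (2018) established the efficiency of debiased estimators in linear and graphical models, and Zhou and Zhang (2026) studied learned covariance weights for inference on mean coefficients. For a single covariance matrix, Zwiernik et al.\ (2017) analyzed the Gaussian likelihood when $n$ exceeds a multiple of $p$, and Kim and Gaynanova (2025) obtained convergence rates for a GLS-weighted lasso when both the matrix and its inverse are sparse. To our knowledge, the sample size that efficiency requires in covariance regression has not been determined.

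We determine its order. Let $r$ bound the number of effective covariates and $s$ the number of non-zero coefficients, and put
\begin{equation}\label{eq:N}
N_k=k\log\frac{eq}{k}+s_k\log\frac{epk}{s_k},\quad s_k=\min(s,pk),\qquad N_{\rm free}=2^rp^2+r\log\frac{eq}{r}.
\end{equation}
Suppose that $p\ge4$, $2\le r\le\min(q,s)$, the mean is known, the eigenvalues are bounded above and below, and the covariates are independent uniform signs. Then the GLS variance of a covariate effect is uniformly attainable if and only if $n$ is of larger order than the following threshold.
\begin{center}
\begin{tabular}{lll}
\hline
Responses & Threshold & Without sparsity\\
\hline
Gaussian, constraint of Kim and Zhang & $N_1$ & $p+\log q$\\
Gaussian, without that constraint & $N_{\min(r,p)}$ & $p\min(q,p+\log q)$\\
Moment conditions only & $N_{\rm free}$ & $2^qp^2$\\
\hline
\end{tabular}
\end{center}
In the first two rows, sufficiency extends to every known, well-conditioned covariate law that satisfies a Poincar\'e inequality.

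The open question thus has two answers. For Gaussian responses, efficiency needs far fewer subjects than there are coefficients, and it needs no sparsity. Without a distributional assumption, no method is uniformly efficient unless $n\gg 2^rp^2$. We also show that the loss below the threshold can be total: GLS can be better than ordinary least squares by any fixed factor while no estimator improves on the latter in the minimax sense.

Section \ref{sec:model} defines the models and the bound, and Section \ref{sec:est} describes the estimator. Section \ref{sec:theory} states the results and Section \ref{sec:disc} discusses their limits. All proofs are in the Supplementary Materials.

\section{Covariance Regression Models}\label{sec:model}

We write $\|\cdot\|_2$ for the Euclidean or spectral norm, and $\|\cdot\|_F$, $\|\cdot\|_1$, $\|\cdot\|_\infty$ for the element-wise $\ell_2$, $\ell_1$, $\ell_\infty$ norms of a matrix. Let $\ip{A}{A'}=\tr(A^\top A')$, and let $|A|=(A^2)^{1/2}$ for symmetric $A$. For $x\in[-1,1]^q$, set $x_0=1$, $\bar x=(x_0,\ldots,x_q)^\top$ and $\Theta=\E(\bar x\bar x^\top)$. The \emph{uniform design} is the uniform law on $\{-1,1\}^q$. For an affine matrix function $M(x)=\sum_{l=0}^qx_lM_l$, possibly rectangular, define
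\[
\sigma(M)=\max\Big\{\Big\|\sum_{l}M_l^\top M_l\Big\|_2,\ \Big\|\sum_{l}M_lM_l^\top\Big\|_2\Big\}^{1/2}.
\]

We observe $n$ independent copies of $(x,z)$, where $z\in\R^p$ is the response minus its known conditional mean, and
\begin{equation}\label{eq:model}
\E(zz^\top\mid x)=\Sigma_B(x)=B_0+\sum_{l=1}^qx_lB_l .
\end{equation}
Fix $\kappa\ge2$. Let $\cB$ be the set of tuples $B$ of symmetric matrices such that
\begin{itemize}
\item $\kappa^{-1}I\preceq\Sigma_B(x)\preceq\kappa I$ for all $x\in[-1,1]^q$;
\item at most $r$ of $B_1,\ldots,B_q$ are non-zero;
\item the upper triangles of $B_0,\ldots,B_q$ have at most $s$ non-zero entries in total, not counting the diagonal of $B_0$.
\end{itemize}
Throughout, $p\ge4$ and $2\le r\le\min(q,s)$. The choice $r=q$, $s=\infty$ imposes no sparsity. Let $\cB^\circ$ consist of those $B\in\cB$ with
\begin{equation}\label{eq:KZ}
\sum_{l=1}^q|B_l|\prec B_0 .
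\end{equation}
This is the sufficient condition for positive definiteness in Assumption 2 of Kim and Zhang (2024).

The target is one coefficient $\theta=\theta(B)=B_{l,jj'}$. Write $\theta(B)=\sum_m\ip{C_m}{B_m}$, where $C_l=(e_je_{j'}^\top+e_{j'}e_j^\top)/2$ and the other $C_m$ vanish. A \emph{weight} is a symmetric matrix function $A(x)$ with $\|A\|_{L_2}^2=\E\|A(x)\|_F^2<\infty$. Let $\Pi$ be the $L_2$ projection onto affine weights, and let $A_0(x)=(\Theta^{-1}\bar x)_lC_l$. We call $A$ \emph{admissible} if $\Pi A=A_0$, that is, if $\E\{x_mA(x)\}=C_m$ for all $m$. For admissible $A$ and any fixed $\widehat B$, the variable
\begin{equation}\label{eq:psi}
\psi(x,z)=\theta(\widehat B)+\ip{A(x)}{zz^\top-\Sigma_{\widehat B}(x)}
\end{equation}
has mean $\theta$. With $\Delta=\Sigma_{\widehat B}-\Sigma_B$, its variance is
\begin{equation}\label{eq:var}
\cQ(A)+\Var\ip{A(x)}{\Delta(x)},\qquad \cQ(A)=\E\Var\{z^\top A(x)z\mid x\}.
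\end{equation}
The ordinary and generalized least squares variances are
\[
\VO=\cQ(A_0),\qquad \VG=\min\{\cQ(A):\Pi A=A_0\}.
\]
Let $\mathcal V_x$ be the conditional covariance operator of $zz^\top$. The minimizer is $A^*(x)=\mathcal V_x^{-1}H(x)$ for an affine $H$, so $\VG$ is the usual entry of $\{\E(\bar x\bar x^\top\otimes\mathcal V_x^{-1})\}^{-1}$. For every admissible $A$,
\begin{equation}\label{eq:pyth}
\cQ(A)=\VG+\cQ(A-A^*).
\end{equation}
For Gaussian responses, $\mathcal V_xA=2\Sigma_B(x)A\Sigma_B(x)$ and $\VG$ is the Cram\'er--Rao bound of the unrestricted model \eqref{eq:model}.

For a class $\mathcal P$ of laws of $(x,z)$, define
\[
R_n(\mathcal P)=\inf_{\hat\theta}\sup_{P\in\mathcal P}\frac{n\,\E_P(\hat\theta-\theta)^2}{\VG(P)},
\]
where the infimum is over all estimators. We call the bound \emph{attainable} if $\limsup_{n\to\infty} R_n\le1$. The numbers $p,q,r,s$ may depend on $n$.

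\section{Estimation}\label{sec:est}

The natural plan is to estimate $\Sigma_B(x)$ uniformly in $x$ and invert it. We avoid this and ask only that $\sigma(\Delta)$ be small. This controls $\Delta(x)u$ in mean square for each fixed direction $u$. However, the optimal weight points in directions that change with $x$. We handle this by building the weight from a bounded number of multiplications by affine functions.

\medskip
\noindent\textbf{Algorithm 1} (Gaussian responses, known covariate law). The inputs are $n_1<n$ and $J$.
\begin{description}
\item[Step 1.] From $n_1$ subjects, compute the pilot $\widehat B\in\cB$ of Lemma \ref{lem:pilot}. Set $\widehat S=\Sigma_{\widehat B}/\kappa$.
\item[Step 2.] Starting from $\widehat A_0=A_0$, compute
\begin{equation}\label{eq:iter}
\widehat A_{j+1}=\widehat A_j-(I-\Pi)(\widehat S\widehat A_j\widehat S),\qquad j=0,\ldots,J-1 .
\end{equation}
\item[Step 3.] Evaluate \eqref{eq:psi} with $A=\widehat A_J$ on the other $n-n_1$ subjects. Return the sample mean $\hat\theta$ and the sample variance $\widehat V$.
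\end{description}

Step 2 is projected gradient descent, and every iterate is admissible. Hence $\hat\theta$ is unbiased whatever the quality of the pilot. The same pilot serves all coefficients.

\section{Theoretical Properties}\label{sec:theory}

We treat Gaussian responses first, then remove Gaussianity, and finally consider an unknown covariate law.

\subsection{Gaussian responses}

\begin{Ass}\label{ass:design}
The law of $x$ on $[-1,1]^q$ is known. For a constant $\phi\ge1$, we have $\phi^{-1}I\preceq\Theta\preceq\phi I$, and every polynomial $f$ satisfies
\[
\Var f(x)\le\phi\sum_{l=1}^q\E\sup_{|t|\le1}\{f(x_1,\ldots,x_{l-1},t,x_{l+1},\ldots,x_q)-f(x)\}^2 .
\]
\end{Ass}

By the Efron--Stein inequality, these bounds hold for independent centered covariates with variances bounded below. The variance inequality also holds whenever the Gibbs sampler that updates each coordinate at unit rate has a spectral gap bounded below, for example under Dobrushin's condition (Wu, 2006). Some linkage disequilibrium is therefore allowed. A known covariate law is the model-X assumption of Cand\`es et al.\ (2018).

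Let $\cG$ and $\cG^\circ$ be the classes in which $z\mid x\sim N\{0,\Sigma_B(x)\}$ with $B\in\cB$ and $B\in\cB^\circ$, respectively.

\begin{Th}\label{th:gauss}
Let either $\mathcal P=\cG^\circ$ and $k=1$, or $\mathcal P=\cG$ and $k=\min(r,p)$.
\begin{itemize}
\item[(1)] Suppose Assumption \ref{ass:design} holds. For every $\epsilon>0$ there is $a=a(\epsilon,\phi,\kappa)$ with the following property. If $n\ge aN_k$, then Algorithm 1 with suitable $n_1$ and $J$ is unbiased and satisfies
\[
n\Var_P(\hat\theta)\le(1+\epsilon)\VG(P)
\]
for every coefficient and every $P\in\mathcal P$.
\item[(2)] Take the uniform design and $\theta=B_{1,12}$. If $n\to\infty$ and $n=O(N_k)$, then $\liminf R_n(\mathcal P)>1$.
\end{itemize}
In particular, in the setting of (2), the GLS bound is attainable if and only if $n/N_k\to\infty$.
\end{Th}

Without sparsity the model has about $p^2q/2$ coefficients. Under \eqref{eq:KZ}, each of them can be estimated efficiently once $n\gg p+\log q$, even if every covariate has an effect. Comparing $N_1$ with $N_{\min(r,p)}$ shows that \eqref{eq:KZ} is a substantive statistical assumption: it can reduce the required sample size by a factor of order $p$.

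\begin{Cor}\label{cor:ci}
In Theorem \ref{th:gauss}(1), suppose $n/N_k\to\infty$. Then Algorithm 1 can be tuned so that, along every sequence of laws in $\mathcal P$, we have $\widehat V/\VG\to1$ in probability and $(n/\widehat V)^{1/2}(\hat\theta-\theta)\to N(0,1)$ in distribution.
\end{Cor}

The next theorem shows how much can be lost below the threshold.

\begin{Th}\label{th:nogain}
Take $\mathcal P$ and $k$ as in Theorem \ref{th:gauss}, with the uniform design, $s=\infty$ and $\theta=B_{1,12}$. Fix $\gamma\in(0,1)$ and $\kappa\ge8/\gamma$. If $n\to\infty$ and $n=o(pk)$, then for large $n$ there are subclasses $\mathcal P'\subset\mathcal P$ on which $\VG\le\gamma\VO$, and yet
\[
\liminf_{n\to\infty}\ \inf_{\hat\theta}\sup_{P\in\mathcal P'}\frac{n\,\E_P(\hat\theta-\theta)^2}{\VO(P)}\ge1 .
\]
\end{Th}

\subsection{Responses of unknown distribution}

For non-Gaussian responses, $\mathcal V_x$ is no longer determined by $B$. Let $\mathcal F$ be the class of laws that satisfy the following assumption.

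\begin{Ass}\label{ass:free}
The design is uniform and \eqref{eq:model} holds with $B\in\cB$. The conditional law of $z$ depends on $x$ through at most $r$ covariates, whose identity is unknown. For a constant $\nu$, all $x$, and all symmetric $A$ with $\|A\|_F=1$,
\[
\E\{\ip{A}{zz^\top-\Sigma_B(x)}^2\mid x\}\ge\nu^{-1},\qquad
\E\{\ip{A}{zz^\top-\Sigma_B(x)}^4\mid x\}\le\nu .
\]
\end{Ass}

\begin{Th}\label{th:free}
Let $\nu$ exceed a sufficiently large absolute constant.
\begin{itemize}
\item[(1)] For every $\epsilon>0$ there is $a=a(\epsilon,\kappa,\nu)$ such that, if $n\ge aN_{\rm free}$, every coefficient has an unbiased estimator with $n\Var_P(\hat\theta)\le(1+\epsilon)\VG(P)$ for all $P\in\mathcal F$.
\item[(2)] Let $\theta=B_{1,12}$. If $n\to\infty$ and $n=O(N_{\rm free})$, then $\liminf R_n(\mathcal F)>1$. This remains true if \eqref{eq:KZ} is imposed and $\theta$ is the only non-zero coefficient outside the diagonal of $B_0$.
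\end{itemize}
\end{Th}

Part (2) applies to all estimators, including penalized generalized estimating equations. Sparsity of $B$ does not help, because the obstruction lies in the fourth moments. For a sense of scale, take the sizes $p=73$, $q=120$ and $r=6$ from the glioblastoma analysis of Kim and Zhang (2024), with $s=\infty$. Then $N_1\approx80$, $N_6\approx460$ and $N_{\rm free}\approx3.4\times10^5$. These figures compare orders only, since the theorems leave constants unspecified.

\subsection{Debiasing with an unknown covariate law}

When the pilot is accurate in $\ell_1$, the covariate law need not be known. Let $\widehat B$ be independent of the $n$ subjects, and put $\widehat\Sigma_i=\Sigma_{\widehat B}(x_i)$. We use a matrix-weighted form of the program of Javanmard and Montanari (2014). Over symmetric $A_1,\ldots,A_n$, solve
\begin{align}
\widehat V=\min\ &\frac2n\sum_i\tr(A_i\widehat\Sigma_iA_i\widehat\Sigma_i)\quad\text{subject to}\label{eq:prog}\\
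&\frac1n\sum_iA_i=C_0,\quad \max_{m\ge1}\Big\|\frac1n\sum_ix_{im}A_i-C_m\Big\|_\infty\le\mu,\quad\max_i\|A_i\|_F\le n^{1/3}.\nonumber
\end{align}
This program is convex when the $\widehat\Sigma_i$ are positive definite. Set $\hat\theta=\theta(\widehat B)+n^{-1}\sum_i\ip{A_i}{z_iz_i^\top-\widehat\Sigma_i}$.

\begin{Th}\label{th:debias}
Let the responses be Gaussian with $B\in\cB$. Suppose that $x\in[-1,1]^q$, $\Theta\succeq\phi^{-1}I$, and $\E(b^\top\bar x)^4\le\phi(b^\top\Theta b)^2$ for all $b$. Suppose also that $\mu\to0$, $n\mu^2/\log(pq)\to\infty$, and
\[
\|\widehat B_0-B_0\|_2+\sqrt n\,\mu\sum_{m\ge1}\|\widehat B_m-B_m\|_1=o_P(1).
\]
Then $(n/\widehat V)^{1/2}(\hat\theta-\theta)\to N(0,1)$ in distribution and $\widehat V\le\{1+o_P(1)\}\VG$.
\end{Th}

Theorems 1 and 2 of Kim and Zhang (2024) bound both pilot errors by $O_P[s\{\log(pq)/n_1\}^{1/2}]$ for their sparse group lasso fitted to $n_1$ subjects, under their assumptions. If $s\log(pq)=o(\sqrt n)$, one can then choose $n_1=o(n)$ and $\mu$ to meet the conditions above. So, for Gaussian responses and such designs, the sparsity condition that they use for valid inference also permits efficient inference.

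\section{Discussion}\label{sec:disc}

Our results separate two tasks. Valid inference requires only an admissible weight. Efficient inference requires learning the best weight, and the cost of doing so depends sharply on what is assumed about the response distribution.

Several questions remain. The estimators in Theorems \ref{th:gauss} and \ref{th:free} search over exponentially large sets, and we have not shown that the thresholds can be reached in polynomial time. The constants $a$ are large, so these theorems do not recommend a sample size for a particular study. The lower bounds are proved for the uniform design only. For an unknown covariate law, Theorem \ref{th:debias} gives a sufficient condition that we do not claim to be necessary. Finally, the mean is taken as known throughout.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Altonji, J. G. and Segal, L. M. (1996), ``Small-sample bias in GMM estimation of covariance structures,'' \emph{J. Bus. Econ. Statist.}, 14, 353--366.

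Anderson, T. W. (1973), ``Asymptotically efficient estimation of covariance matrices with linear structure,'' \emph{Ann. Statist.}, 1, 135--141.

Ben-Tal, A. and Nemirovski, A. (2002), ``On tractable approximations of uncertain linear matrix inequalities affected by interval uncertainty,'' \emph{SIAM J. Optim.}, 12, 811--833.

Browne, M. W. (1984), ``Asymptotically distribution-free methods for the analysis of covariance structures,'' \emph{Br. J. Math. Statist. Psychol.}, 37, 62--83.

Cand\`es, E., Fan, Y., Janson, L., and Lv, J. (2018), ``Panning for gold: model-X knockoffs for high dimensional controlled variable selection,'' \emph{J. R. Statist. Soc. B}, 80, 551--577.

Carroll, R. J. (1982), ``Adapting for heteroscedasticity in linear models,'' \emph{Ann. Statist.}, 10, 1224--1233.

Chamberlain, G. (1987), ``Asymptotic efficiency in estimation with conditional moment restrictions,'' \emph{J. Econometrics}, 34, 305--334.

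Gill, R. D. and Levit, B. Y. (1995), ``Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound,'' \emph{Bernoulli}, 1, 59--79.

Hoff, P. D. and Niu, X. (2012), ``A covariance regression model,'' \emph{Statist. Sinica}, 22, 729--753.

Ingster, Y. I. and Suslina, I. A. (2003), \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}, Springer.

Jankov\'a, J. and van de Geer, S. (2018), ``Semiparametric efficiency bounds for high-dimensional models,'' \emph{Ann. Statist.}, 46, 2336--2359.

Javanmard, A. and Montanari, A. (2014), ``Confidence intervals and hypothesis testing for high-dimensional regression,'' \emph{J. Mach. Learn. Res.}, 15, 2869--2909.

Kim, R. and Gaynanova, I. (2025), ``A sparse linear model for positive definite estimation of covariance matrices,'' arXiv:2503.09026.

Kim, R. and Zhang, J. (2024), ``High-dimensional covariance regression with application to co-expression QTL detection,'' arXiv:2404.02093.

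Kim, R. and Zhang, J. (2026), ``A covariate-dependent Cholesky decomposition for high-dimensional covariance regression,'' arXiv:2604.07547.

Lugosi, G. and Mendelson, S. (2019), ``Mean estimation and regression under heavy-tailed distributions: a survey,'' \emph{Found. Comput. Math.}, 19, 1145--1190.

Lust-Piquard, F. and Pisier, G. (1991), ``Non commutative Khintchine and Paley inequalities,'' \emph{Ark. Mat.}, 29, 241--260.

Meckes, E. S. (2019), \emph{The Random Matrix Theory of the Classical Compact Groups}, Cambridge University Press.

Robins, J. M. and Ritov, Y. (1997), ``Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models,'' \emph{Statist. Med.}, 16, 285--319.

Robinson, P. M. (1987), ``Asymptotically efficient estimation in the presence of heteroskedasticity of unknown form,'' \emph{Econometrica}, 55, 875--891.

Vershynin, R. (2018), \emph{High-Dimensional Probability}, Cambridge University Press.

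Wu, L. (2006), ``Poincar\'e and transportation inequalities for Gibbs measures under the Dobrushin uniqueness condition,'' \emph{Ann. Probab.}, 34, 1960--1989.

Zdeborov\'a, L. and Krzakala, F. (2016), ``Statistical physics of inference: thresholds and algorithms,'' \emph{Adv. Phys.}, 65, 453--552.

Zhou, J. and Zhang, Z. (2026), ``Oracle power with a learned covariance in high dimensions,'' arXiv:2604.05055.

Zou, T., Lan, W., Wang, H., and Tsai, C.-L. (2017), ``Covariance regression analysis,'' \emph{J. Amer. Statist. Assoc.}, 112, 266--281.

Zwiernik, P., Uhler, C., and Richards, D. (2017), ``Maximum likelihood estimation for linear Gaussian covariance models,'' \emph{J. R. Statist. Soc. B}, 79, 1269--1292.

\endgroup

\newpage
\section*{Supplementary Materials}
\setcounter{subsection}{0}
\setcounter{equation}{0}
\renewcommand{\thesubsection}{S\arabic{subsection}}
\renewcommand{\theequation}{S\arabic{equation}}

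In the upper bounds, $c$ and $K$ denote positive constants that depend only on $\phi,\kappa,\nu$ and on their subscripts. In the lower bounds, they are absolute unless stated otherwise. We use two standard facts.
\begin{itemize}
\item From $K\epsilon^{-2}\log(2/\delta)$ independent copies of a variable with bounded variance, the median of means estimates its mean within $\epsilon\le1$ with probability at least $1-\delta$ (Lugosi and Mendelson, 2019).
\item If $f$ is $L$-Lipschitz on $SO(h)$ for the Frobenius norm and $h\ge3$, then $\Pr(f>\E f+t)\le\exp(-cht^2/L^2)$ under Haar measure (Meckes, 2019, Chapter 5).
\end{itemize}
Since $\Theta_{ll}\le1$ and $\Theta\succeq\phi^{-1}I$, we have $1/2\le\|A_0\|_{L_2}^2\le\phi$. In all our classes the spectrum of $\mathcal V_x$ lies between two positive constants. Therefore
\begin{equation}\label{eq:scale}
c\le\VG\le K,\qquad\|A^*\|_{L_2}+\|H\|_{L_2}\le K,\qquad\|A^*(x)\|_F\le K\|H(x)\|_F .
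\end{equation}

\subsection{Products of affine functions}

\begin{Lem}\label{lem:word}
Suppose Assumption \ref{ass:design} holds. Let $M^{(1)},\ldots,M^{(j)}$ be affine matrix functions of compatible sizes with $\sigma(M^{(i)})\le1$. For every fixed $u$ with $\|u\|_2\le1$,
\[
\E\|M^{(1)}(x)\cdots M^{(j)}(x)u\|_2^2\le K_j .
\]
\end{Lem}

\begin{proof}
We use induction, with $K_0=1$ and $K_j$ increasing. Let $f(x)$ be the product. For a unit vector $b$, we have $\E\|M^{(1)}(x)^\top b\|_2^2\le\phi$. The Cauchy--Schwarz inequality then gives $\|\E f\|_2^2\le\phi K_{j-1}$.

For non-empty $T\subset\{1,\ldots,j\}$, let $f_{T,l}$ be obtained from $f$ by replacing $M^{(i)}(x)$ with its coefficient $M^{(i)}_l$ for each $i\in T$. Changing $x_l$ by $h\in[-2,2]$ changes $f$ by $\sum_Th^{|T|}f_{T,l}$. Apply Assumption \ref{ass:design} to each coordinate of $f$ and use $\sum_T4^{|T|}\le5^j$. This gives
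\[
\E\|f-\E f\|_2^2\le\phi5^j\sum_T\E\sum_{l=1}^q\|f_{T,l}\|_2^2 .
\]

Fix $T$ and let $i^*=\max T$. The stacked vector $(f_{T,l})_{l=1}^q$ is again a product applied to $u$. Factor $i^*$ becomes the block column $(M^{(i^*)}_l)_l$. Every other factor $i\in T$ becomes the block diagonal matrix with blocks $M^{(i)}_l$. A factor $i\notin T$ becomes $I_q\otimes M^{(i)}(x)$ if $i<i^*$, and is unchanged if $i>i^*$.

The constant factors have spectral norm at most one, so absorbing them into neighboring factors does not increase $\sigma$. Also $\sigma(I_q\otimes M)=\sigma(M)$. At most $j-1$ affine factors remain, and hence the expectation for this $T$ is at most $K_{j-1}$. We may take $K_j=\phi(1+10^j)K_{j-1}$.
\end{proof}

\begin{Lem}\label{lem:weight}
Suppose Assumption \ref{ass:design} holds. Let $A_j$ be the iterates \eqref{eq:iter} formed with $S=\Sigma_{B'}/\kappa$, for any $B'\in\cB$. Every symmetric affine $\Delta$ satisfies
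\begin{equation}\label{eq:two}
\E\|\Delta(x)A_j(x)\|_F^2+\E\ip{\Delta(x)}{A_j(x)}^2\le K_j\,\sigma(\Delta)^2 .
\end{equation}
\end{Lem}

\begin{proof}
Averaging $S(x)^2\preceq I$ over the vertices of the cube shows that $\sigma(S)\le1$. Call a weight \emph{elementary} of order $i$ and size $b$ if it has the form
\[
F=S^i(UV^\top+VU^\top)S^i,
\]
where $V$ is a constant matrix with $\|V\|_F\le1$ and $U$ is affine with $\sum_l\|U_l\|_F^2\le b^2$.

Apply Lemma \ref{lem:word} to each column of $U$, and then to each column of the affine function $V\otimes\operatorname{vec}(U)^\top$. We obtain
\[
\E\|\Delta S^iU\|_F^2+\E\{\|\Delta S^iV\|_F^2\|U\|_F^2\}\le K_ib^2\sigma(\Delta)^2 .
\]
Because $\|S(x)\|_2\le1$, we have pointwise
\[
\|\Delta F\|_F\le\|\Delta S^iU\|_F+\|\Delta S^iV\|_F\|U\|_F,\qquad|\ip{\Delta}{F}|\le2\|\Delta S^iV\|_F\|U\|_F .
\]
So $F$ satisfies \eqref{eq:two} with constant $K_ib^2$.

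We next show that $\Pi F$ is elementary, by the duality familiar from the non-commutative Khintchine inequality (Lust-Piquard and Pisier, 1991). For symmetric $\Delta$, the number $\sigma(\Delta)$ is the spectral norm of the block column $(\Delta_l)_{l=0}^q$. The functional $\Delta\mapsto\E\ip{\Delta}{F}$ has norm at most $K_ib$. By the Hahn--Banach theorem, it equals $\sum_l\ip{\Delta_l}{G_l}$ for a block column $G$ of nuclear norm at most $K_ib$. A singular value decomposition gives $G_l=U_l'V'^\top$ with $\|V'\|_F\le1$ and $\sum_l\|U_l'\|_F^2\le K_i^2b^2$. Thus $\E(x_lF)$ is the symmetric part of $U_l'V'^\top$. Since $\Pi F=\sum_l(\Theta^{-1}\bar x)_l\E(x_lF)$, it is elementary of order zero and size at most $\phi K_ib$.

Finally, $A_0$ is elementary of bounded size, $SFS$ is elementary, and $A_{j+1}=A_j-SA_jS+\Pi(SA_jS)$. Hence $A_j$ is a sum of at most $3^j$ elementary weights of order at most $j$ and size at most $K_j$.
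\end{proof}

\subsection{The pilot estimator}

\begin{Lem}\label{lem:pilot}
In the setting of Theorem \ref{th:gauss}(1), for every $\epsilon\in(0,1)$ there is an estimator $\widehat B\in\cB$, based on at most $K_\epsilon N_k$ subjects, with $\E\,\sigma(\Sigma_{\widehat B}-\Sigma_B)^2\le K\epsilon$.
\end{Lem}

\begin{proof}
Write $\Delta_l=\widehat B_l-B_l$ and $\Delta u=(\Delta_lu)_{l=0}^q\in\R^{p(q+1)}$. We always have $\sigma(\Delta)\le2\kappa$. It therefore suffices to show that $\sigma(\Delta)^2\le K\epsilon$ with probability at least $1-2\epsilon$.

\emph{A matching step.} Let $\mathcal T$ be a finite family of pairs of subspaces $E\subset\R^p$, $F\subset\R^{p(q+1)}$. Its \emph{complexity} is $d=\log|\mathcal T|+\max(\dim E+\dim F)$. For unit vectors $u$ and $v=(v_l)$, the statistic
\[
\sum_l(\Theta^{-1}\bar x)_l(v_l^\top z)(z^\top u)
\]
has mean $\sum_lv_l^\top B_lu$ and second moment at most $3\kappa^2\phi$. Take $1/4$-nets of the unit spheres of $E$ and $F$ for every pair. With $K_\epsilon d$ subjects, medians of means estimate all the corresponding means within $\epsilon/8$, with probability at least $1-\epsilon$.

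Given a set that contains $B$, choose $\widehat B$ in it that matches all the estimates within $\epsilon/4$. If there is none, return a fixed element. The search may be restricted to a countable dense subset, which ensures measurability. A bilinear form on $E\times F$ has norm at most twice its maximum on the nets. So, with probability at least $1-\epsilon$,
\begin{equation}\label{eq:match}
\|\operatorname{proj}_F(\Delta u)\|_2\le\epsilon\quad\text{for all }(E,F)\in\mathcal T\text{ and all unit }u\in E .
\end{equation}

\emph{Supports.} Apart from the diagonal of $\Delta_0$, all $\Delta_l$ are supported in $T\times T$ for a set $T$ of at most $4s$ indices. Hence $\sum_l\Delta_l^2$ has a leading unit eigenvector $u$ that is either supported in $T$ or equal to a coordinate vector outside $T$. For this $u$, we have $\sigma(\Delta)=\|\Delta u\|_2$. The vectors $u$ and $\Delta_0u$ lie in a common coordinate subspace of dimension $\min(4s,p)$, and $\Delta u$ has at most $8s$ non-zero entries.

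Let $\mathcal T_L$ consist of the following pairs: $E$ is a coordinate subspace of dimension $\min(4s,p)$, and $F$ is spanned by at most $8s$ coordinates from block $0$ and at most $L$ other blocks. Recall that $\sum_{i\le b}\binom Mi\le(eM/b)^b$ and that $b\log(eM/b)$ increases in $b\le M$. It follows that $\mathcal T_L$ has complexity at most $K_\epsilon N_k$ whenever $k\le L\le K_\epsilon k$.

\emph{The class $\cB$.} Apply the matching step to $\cB$ and $\mathcal T_L$ with $L=\lceil2\kappa^2k/\epsilon^2\rceil$. If $k=r$, then $L\ge2r$, so $\Delta u$ lies in some $F$ and $\sigma(\Delta)\le\epsilon$.

If $k=p$, we use Gaussian averaging as in Ben-Tal and Nemirovski (2002). On the cube, $\|\sum_{l\ge1}x_l\Delta_l\|_2\le\kappa$. Thus $\sum_{l\ge1}|g^\top\Delta_lu|\le\kappa\|g\|_2$ for every $g$. Averaging over $g\sim N(0,I_p)$ gives $\sum_{l\ge1}\|\Delta_lu\|_2\le\kappa(2p)^{1/2}$. The blocks $l\ge1$ other than the $L$ largest therefore have total squared norm at most $2\kappa^2p/L\le\epsilon^2$. By \eqref{eq:match}, $\sigma(\Delta)\le2\epsilon$.

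\emph{The class $\cB^\circ$.} First apply the matching step to $\cB^\circ$ and $\mathcal T_1$. With probability at least $1-\epsilon$, this gives $\check B$ with $\max_{l\ge1}\|\check B_l-B_l\|_2\le\epsilon$. Let $P_l$ project onto the eigenvectors of $\check B_l$ whose eigenvalues exceed $\epsilon$ in absolute value. By \eqref{eq:KZ} and sparsity,
\[
\sum_{l\ge1}\operatorname{rank}P_l\le\min(\kappa p/\epsilon,\,2s).
\]
Let $\cB'$ be the set of $B'\in\cB^\circ$ with $\max_{l\ge1}\|B_l'-\check B_l\|_2\le\epsilon$. For $B'\in\cB'$,
\[
\big\|(I-P_l)|B_l'|^{1/2}\big\|_2^2\le\big\||B_l'|(I-P_l)\big\|_2=\|B_l'(I-P_l)\|_2\le2\epsilon .
\]
Writing $B_l'=|B_l'|^{1/2}\sgn(B_l')|B_l'|^{1/2}$, we get for every unit $u$
\begin{equation}\label{eq:tail}
\sum_{l\ge1}\|(I-P_l)B_l'u\|_2^2\le2\epsilon\sum_{l\ge1}u^\top|B_l'|u\le2\epsilon\kappa .
\end{equation}
On fresh subjects, apply the matching step to $\cB'$ and the pairs $(E,\ E\oplus\bigoplus_{l\ge1}\operatorname{range}P_l)$, with $E$ as before. The complexity is at most $K_\epsilon N_1$. Combining \eqref{eq:match} with \eqref{eq:tail} for $B$ and for $\widehat B$ gives $\sigma(\Delta)\le\epsilon+2(2\epsilon\kappa)^{1/2}$.
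\end{proof}

\subsection{Proofs of Theorem \ref{th:gauss}(1) and Corollary \ref{cor:ci}}

Condition on the pilot. Let $A_j$ be the iterates formed with the true $S=\Sigma_B/\kappa$. The map $D\mapsto(I-\Pi)(D-SDS)$ has $L_2$ norm at most $1-\kappa^{-4}$, and so does its analogue with $\widehat S$. Since $SA^*S$ is affine and $A_j-A^*\in\ker\Pi$,
\[
\|A_J-A^*\|_{L_2}\le K(1-\kappa^{-4})^J .
\]
Subtracting the two recursions and using Lemma \ref{lem:weight} at $B$ gives
\[
\|\widehat A_J-A_J\|_{L_2}\le\sum_{j<J}\|\widehat SA_j\widehat S-SA_jS\|_{L_2}\le\frac2\kappa\sum_{j<J}\|\Delta A_j\|_{L_2}\le K_J\,\sigma(\Delta).
\]
Lemma \ref{lem:weight} at $\widehat B$ gives $\Var\ip{\widehat A_J}{\Delta}\le K_J\sigma(\Delta)^2$. By \eqref{eq:var}, \eqref{eq:pyth} and conditional unbiasedness,
\begin{equation}\label{eq:excess}
(n-n_1)\Var(\hat\theta)\le\VG+K(1-\kappa^{-4})^{2J}+K_J\,\E\,\sigma(\Delta)^2 .
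\end{equation}
Choose $J$ large, then the accuracy in Lemma \ref{lem:pilot} small, and finally $a$ so large that $n_1/n$ is small. Since $\VG\ge c$, this proves Theorem \ref{th:gauss}(1).

For the corollary, let $\epsilon\to0$ slowly. Put $\psi^*=\theta+\ip{A^*(x)}{zz^\top-\Sigma_B(x)}$. Given the pilot, $\psi-\psi^*$ has mean zero and variance $\cQ(\widehat A_J-A^*)+\Var\ip{\widehat A_J}{\Delta}$. The expectation of this variance tends to zero by the bounds above. We may therefore replace $\psi$ by $\psi^*$ in the sample mean and the sample variance. Lemma \ref{lem:word}, applied to $\operatorname{vec}(H)^\top\operatorname{vec}(H)$, gives $\E\|H(x)\|_F^4\le K$. By \eqref{eq:scale}, $\E(\psi^*-\theta)^4\le K$. Lyapunov's theorem and Chebyshev's inequality finish the proof. \qed

\subsection{The information left by an unknown weight}

Consider $n$ independent copies of $(X,w,v,y)$, where
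\begin{equation}\label{eq:reg}
y=tv+\varepsilon,\qquad\varepsilon=\beta(X)^\top w+\{1-\|\beta(X)\|_2^2\}^{1/2}\xi .
\end{equation}
Here $X,w,v,\xi$ are independent, $X$ has a fixed law, $w$ is a standard Gaussian vector, and $v,\xi\sim N(0,1)$. Let $\Lambda$ be a prior on functions $\beta$ with $\|\beta(X)\|_2\le\tau$. For two such functions, put $\rho(X)=\beta(X)^\top\beta'(X)$.

The next lemma combines two classical devices: a second draw from the posterior (see Zdeborov\'a and Krzakala, 2016) and the second moment of a mixture likelihood (Ingster and Suslina, 2003). It does not require the mixture to be contiguous to the law with $\beta=0$.

\begin{Lem}\label{lem:info}
Let $\tau\le\tau_0<1$, $\omega\in(0,1]$ and
\[
\delta=(\Lambda\otimes\Lambda)\{|\E_X\rho|+\E_X\rho^2>\omega\tau^2\}.
\]
There is $K$, depending only on $\tau_0$, such that for every estimator $\hat t$ and every $t_0>0$,
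\[
\sup_{\beta,\,|t|\le t_0}\E(\hat t-t)^2\ge\Big\{n(1+K\tau^2\sqrt\omega)+\frac K{\sqrt\omega}\log\big(1+\delta e^{Kn\tau^2}\big)+\frac{\pi^2}{t_0^2}\Big\}^{-1},
\]
where $\beta$ ranges over the support of $\Lambda$.
\end{Lem}

\begin{proof}
Draw $\beta$ from $\Lambda$. Put $\mathcal D=(X_i,w_i,\varepsilon_i)_{i\le n}$ and $\zeta=(\varepsilon-\beta^\top w)/(1-\|\beta\|_2^2)$. In the mixture model, the score for $t$ is $\sum_iv_i\E(\zeta_i\mid\mathcal D)$. The $v_i$ are independent of $\mathcal D$. So the Fisher information does not depend on $t$, and equals
\[
\mathcal I=\sum_i\E\{\E(\zeta_i\mid\mathcal D)\}^2=\E\sum_i\zeta_i\zeta_i' .
\]
Here $\zeta'$ is formed with a draw $\beta'$ from the posterior given $\mathcal D$, conditionally independent of $\beta$. The van Trees inequality with the squared cosine prior on $[-t_0,t_0]$ bounds the Bayes risk below by $(\mathcal I+\pi^2/t_0^2)^{-1}$ (Gill and Levit, 1995). It remains to bound $\mathcal I$.

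Let $\E_0$ refer to $\beta=0$. Let $L$ and $L'$ be the likelihood ratios of one triple $(X,w,\varepsilon)$ under $\beta$ and $\beta'$, and let $\bar L=\int\prod_iL_i\,d\Lambda$. The law of $(\mathcal D,\beta,\beta')$ has density $\prod_iL_iL_i'/\bar L$ with respect to the product of the null law and $\Lambda\otimes\Lambda$. Put $D=\zeta\zeta'-\varepsilon^2$. We have $\E\varepsilon_i^2=1$, and $\E\log\bar L\ge0$ because it is a Kullback--Leibler divergence. For $\lambda>0$, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\lambda(\mathcal I-n)\le\log\E\big(\bar Le^{\lambda\sum_iD_i}\big)=\log\iint\{\E_0(LL'e^{\lambda D})\}^n\,d\Lambda\,d\Lambda .
\end{equation}

Fix $X$. Under $\beta$, the vector $(\varepsilon,w)$ has covariance $\Gamma=I+M$, where $M=\begin{pmatrix}0&\beta^\top\\\beta&0\end{pmatrix}$, and $\zeta$ is the first coordinate of $\Gamma^{-1}(\varepsilon,w^\top)^\top$. Multiplying the standard Gaussian density by $LL'$ gives a multiple of the centered Gaussian density with precision matrix
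\[
\Omega=\Gamma^{-1}+\Gamma'^{-1}-I=\Gamma'^{-1}(I-M'M)\Gamma^{-1}\succeq\frac{1-\tau_0}{1+\tau_0}I .
\]
The matrix $M'M$ is block diagonal with blocks $\rho$ and $\beta'\beta^\top$. Hence the multiple is $\det(I-M'M)^{-1/2}=(1-\rho)^{-1}$. From $\Omega^{-1}=\Gamma(I-M'M)^{-1}\Gamma'$, the means of $\zeta\zeta'$ and $\varepsilon^2$ under $N(0,\Omega^{-1})$ are $1/(1-\rho)$ and $(1+\rho)/(1-\rho)$. So $D$ has mean $-\rho/(1-\rho)$ under this law.

Moreover, $D$ is a quadratic form of rank at most three and spectral norm at most $K\tau$. For $\lambda\le c(\tau_0)\le1$, a Taylor expansion therefore gives
\[
\E_0(LL'e^{\lambda D}\mid X)\le\frac1{1-\rho}\Big(1-\frac{\lambda\rho}{1-\rho}+K\lambda^2\tau^2\Big)\le1+(1-\lambda)\rho+K\rho^2+K\lambda^2\tau^2 .
\]
Take $\lambda=c(\tau_0)\sqrt\omega$ and average over $X$. The result is at most $e^{K\omega\tau^2}$ outside a set of pairs of mass $\delta$. It is at most $e^{K\tau^2}$ for all pairs, since $|\rho|\le\tau^2$. By \eqref{eq:jensen},
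\[
\lambda(\mathcal I-n)\le Kn\omega\tau^2+\log(1+\delta e^{Kn\tau^2}).\qedhere
\]
\end{proof}

\emph{Embedding in covariance regression.} Take the uniform design. Let $z_2,\ldots,z_p$ be standard Gaussian variables, independent of each other and of $x$. Let $w$ be a subvector of $(z_3,\ldots,z_p)$. Let $X$ consist of $x_2,\ldots,x_q$, the sign of $z_2$, and the coordinates of $(z_3,\ldots,z_p)$ not in $w$. Put $v=x_1z_2$, which is standard Gaussian and independent of $(X,w)$, and define $z_1=y$ by \eqref{eq:reg}. Observing $(x,z)$ is then equivalent to observing $(X,w,v,y)$. In each construction below, $\theta=B_{1,12}=t$. Also $z^\top A_0z=x_1z_1z_2$, so $\VO=1+2t^2$.

\begin{Lem}\label{lem:reduce}
Let $n\to\infty$ with $n\le aN$ for a constant $a$. Suppose that for every sufficiently small fixed $\tau$ there are priors with the following properties for large $n$.
\begin{itemize}
\item[(i)] For $|t|\le n^{-1/4}$, the embedded laws belong to $\mathcal P$ and have $\VG\le1-\tau^2/64+2t^2$.
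\item[(ii)] For all $\eta\in(0,1)$, we have $(\Lambda\otimes\Lambda)(|\E_X\rho|>\eta\tau^2)\le8e^{-c\eta^2N}$.
\end{itemize}
Then $\liminf R_n(\mathcal P)>1$.
\end{Lem}

\begin{proof}
Use Lemma \ref{lem:info} with $\tau_0=1/4$ and $t_0=n^{-1/4}$. Fix $\omega$ with $K\sqrt\omega\le1/128$. Then fix $\tau$ so small that $\tau^2\le\omega/2$ and $Ka\tau^2\le c\omega^2/4$. We have $\E_X\rho^2\le\tau^4\le\omega\tau^2/2$. So (ii) with $\eta=\omega/2$ gives $\delta e^{Kn\tau^2}\le8$. It follows that
\[
\liminf R_n\ge\{(1+\tau^2/128)(1-\tau^2/64)\}^{-1}>1 .\qedhere
\]
\end{proof}

\subsection{Proofs of Theorem \ref{th:gauss}(2) and Theorem \ref{th:nogain}}

Take $w=(z_3,\ldots,z_p)$ and let $\beta(x)$ be linear in $x_2,\ldots,x_q$. Then $z$ is Gaussian given $x$, with the affine covariance
\begin{equation}\label{eq:arrow}
\Sigma_B(x)=\begin{pmatrix}1+t^2&tx_1&\beta(x)^\top\\tx_1&1&0\\\beta(x)&0&I\end{pmatrix}.
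\end{equation}
The weight defined by $z^\top Az=x_1z_2\{z_1-\beta(x)^\top w\}$ is admissible, because $x_1\beta(x)$ is orthogonal to all affine functions. Hence
\begin{equation}\label{eq:gain}
\VG\le1-\E\|\beta(x)\|_2^2+2t^2 .
\end{equation}
Let $k'=\min(k,r-1,p-2)$, so that $k/2\le k'\le k$. The function $\beta$ will involve $k'$ covariates. When $k=1$, we have $\sum_{l\ge1}|B_l|\preceq(\tau+|t|)I$, so \eqref{eq:KZ} holds for large $n$.

\begin{proof}[Proof of Theorem \ref{th:gauss}(2)]
Set
\[
m=\min\{\lfloor(s-1)/k'\rfloor,\,p-2\},\qquad p'=\lfloor(p-2)/m\rfloor,\qquad q'=\lfloor(q-1)/k'\rfloor .
\]
These are positive integers with $s_k/4\le k'm\le s_k$, $p'\ge pk/(8s_k)$ and $q'\ge q/(4k)$. Therefore
\begin{equation}\label{eq:ent}
k'm\log(ep')+k'\log(eq')\ge cN_k .
\end{equation}

Form a random $(p-2)\times k'$ matrix $G$ as follows. Fix $m$ disjoint groups of $p'$ rows. Independently for each column and each group, put one random sign at a uniformly chosen position. All other entries are zero. We claim that, with probability at least $1/2$,
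\begin{equation}\label{eq:cube}
\max_{b\in[-1,1]^{k'}}\|Gb\|_2^2\le64k'm .
\end{equation}

The number $d_j$ of non-zero entries in each of the $mp'$ rows used is binomial with mean $k'/p'\le2m$. If $d_j>4m$, then $d_j^2\le4(d_j-\E d_j)^2$. The sum of $d_j^2$ over such rows thus has mean at most $4k'm$. These rows contribute at most $16k'm$ to \eqref{eq:cube} with probability at least $3/4$.

For the other rows, condition on the positions and fix a vertex $b$. The variables $(Gb)_j$ are independent sums of $d_j\le4m$ random signs, so
\[
\E\exp\{(Gb)_j^2/(16m)\}\le\{1-d_j/(8m)\}^{-1/2}\le e^{d_j/(8m)} .
\]
The sum of their squares exceeds $48k'm$ with probability at most $e^{-3k'+k'/8}$. A union bound over the $2^{k'}$ vertices gives a probability below $1/4$. This proves the claim.

Fix $k'$ disjoint subsets of $\{2,\ldots,q\}$ of size $q'$, and choose $l_i$ uniformly and independently from the $i$th subset. Let $\Lambda$ be the law of
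\[
\beta(x)=\frac{\tau}{8(k'm)^{1/2}}\,G\,(x_{l_1},\ldots,x_{l_{k'}})^\top
\]
conditioned on \eqref{eq:cube}. Then $\|\beta(x)\|_2\le\tau$ on the cube and $\E\|\beta(x)\|_2^2=\tau^2/64$. The model \eqref{eq:arrow} has at most $k'+1\le r$ effective covariates and at most $k'm+1\le s$ counted entries. For $\tau\le1/4$ and $|t|\le1/8$, its eigenvalues lie in $[1/2,3/2]$. Together with \eqref{eq:gain}, this verifies (i) of Lemma \ref{lem:reduce}.

For (ii), consider $M$ independent symmetric variables in $[-1,1]$, each non-zero with probability at most $1/b$, where $b\ge1$. Each has moment generating function at most $\exp\{\lambda^2e^\lambda/(2b)\}$ for $\lambda>0$. For $\lambda=(\eta/2)\log(eb)$, we have $\lambda e^\lambda/(2b)\le\eta/2$. So their average exceeds $\eta$ in absolute value with probability at most $2\exp\{-M\eta^2\log(eb)/4\}$.

For two independent draws before conditioning, with columns $G_i$ and $G_i'$,
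\[
\frac{64}{\tau^2}\E_X\rho=\frac1{k'm}\sum_{i=1}^{k'}1(l_i=l_i')\,G_i^\top G_i' .
\]
This is such an average with $(M,b)=(k',q')$. Given the indices $l_i,l_i'$, it is also such an average with $(M,b)=(k'm,p')$. Conditioning both draws on \eqref{eq:cube} multiplies probabilities by at most four. The better of the two bounds, together with \eqref{eq:ent}, gives (ii) with $N=N_k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:nogain}]
Since $k\le p$, the hypotheses force $p\to\infty$. Put $\tau^2=1-\gamma/2$ and $b=(x_2,\ldots,x_{k'+1})^\top$. Let $\beta(x)=\tau Ub/\sqrt{k'}$, where $U$ consists of the first $k'$ columns of a Haar element of $SO(p-2)$. Let $\mathcal P'$ consist of the resulting laws with $|t|\le n^{-1/4}$. Since $1-\tau\ge\gamma/4$, the eigenvalues of \eqref{eq:arrow} lie in $[\gamma/8,3]$ for large $n$, so $\mathcal P'\subset\mathcal P$. By \eqref{eq:gain}, $\VG\le\gamma\VO$ for large $n$.

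Fix $U$ and consider
\[
f(U')=\tau^{-2}(\E_X\rho^2)^{1/2}=\{\E_X(b^\top U^\top U'b)^2\}^{1/2}/k' .
\]
This is a seminorm in $U'$ bounded by $\|U'\|_F/\sqrt{k'}$, and its Haar mean square is $1/(p-2)$. By concentration, $\Pr(f>\omega/2)\le\exp(-c\omega^2pk)$ for fixed $\omega$ and large $n$. Also $|\E_X\rho|+\E_X\rho^2\le2\tau^2f$. As $n=o(pk)$, we get $\delta e^{Kn\tau^2}\to0$ in Lemma \ref{lem:info} with $\tau_0=\tau$. Since $\VO\to1$ uniformly, the limit inferior in the theorem is at least $(1+K\sqrt\omega)^{-1}$. Let $\omega\to0$.
\end{proof}

\subsection{Proof of Theorem \ref{th:free}}

\begin{proof}[Proof of (2)]
Let $h=\lfloor(p-2)/2\rfloor$, $w=(z_3,\ldots,z_{h+2})$ and $\tilde w=(z_{h+3},\ldots,z_{2h+2})$. Let $O(x)$ be an orthogonal $h\times h$ matrix that depends on at most $r-1$ of $x_2,\ldots,x_q$ and has mean zero. Set
\[
\beta(X)=\tau\sgn(z_2)\,O(x)\tilde w/\|\tilde w\|_2 .
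\]

\emph{Membership.} Given $x$, the vector $z^0=(\varepsilon,z_2,\ldots,z_p)^\top$ has mean zero and covariance $I$, and $z=(I+tx_1e_1e_2^\top)z^0$. So \eqref{eq:model} holds with $B_0=I+t^2e_1e_1^\top$, $B_1=t(e_1e_2^\top+e_2e_1^\top)$ and all other $B_l=0$. For small $t$, this tuple lies in $\cB^\circ$.

The conditional density $L$ of $z^0$ with respect to $N(0,I_p)$ satisfies $\E_0L^2=(1-\tau^2)^{-1}$, by the calculation in Lemma \ref{lem:info}. Let $f=z^{0\top}Az^0-\tr A$ with $\|A\|_F=1$. Under $N(0,I_p)$, this variable has variance two and bounded eighth moment. By the Cauchy--Schwarz inequality, $\E(f^4\mid x)\le K$ and $|\E(f^2\mid x)-2|\le K\tau$. Hence Assumption \ref{ass:free} holds for small $\tau$ and $t$.

\emph{The gain from GLS.} Let $W=w^\top O(x)\tilde w/\sqrt h$. Given $x$, it has mean zero and variance one, and
\[
b=\E(\varepsilon z_2W\mid x)=\tau\,\E|z_2|\,\E\|\tilde w\|_2/\sqrt h\ge2\tau/\pi .
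\]
The function $x_1O(x)$ is orthogonal to all affine functions. So the weight with $z^\top Az=x_1(z_1z_2-bW)$ is admissible. It has $\cQ(A)=1-b^2+2t^2$. This verifies (i) of Lemma \ref{lem:reduce}.

\emph{The prior.} Here $\E_X\rho=\tau^2\,\E_x\tr\{O(x)^\top O'(x)\}/h$. Suppose first that $2^rp^2\ge r\log(q/r)$. Let $O$ be an odd function of $(x_2,\ldots,x_r)$. Draw its $2^{r-2}$ free values independently, each as a random sign times a Haar element of $SO(h)$. The corresponding traces $\tr(O^\top O')$ are independent and symmetric. They are sub-Gaussian with an absolute constant, by boundedness if $h\le2$ and by concentration if $h\ge3$. Thus
\[
\Pr(|\E_X\rho|>\eta\tau^2)\le2\exp(-c\eta^22^rh^2).
\]

Otherwise, let $O(x)=\prod_{l\in T}x_l\cdot I$, where $T$ is a uniform $(r-1)$-subset of $\{2,\ldots,q\}$. Then $\E_X\rho=0$ unless $T=T'$, an event of probability $\binom{q-1}{r-1}^{-1}\le(q/r)^{-r/2}$. In both cases, (ii) holds with $N=N_{\rm free}$.
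\end{proof}

\begin{proof}[Proof of (1)]
We use three disjoint sets of subjects. Let $\epsilon\in(0,1)$, and write $\|D\|^2=\sum_l\|D_l\|_F^2$ for a tuple $D$ of symmetric matrices. By the Khintchine--Kahane inequality, $\E\|\Sigma_D(x)\|_F^8\le K\|D\|^8$.

\emph{Step 1: a pilot.} A \emph{support} consists of the index $0$ and at most $2r$ covariates. For each support, take a $1/20$-net of the unit tuples with that support. Let $\mathcal N$ be the union of these nets, so that $\log|\mathcal N|\le KN_{\rm free}$. Form $\lceil K\{N_{\rm free}+\log(1/\epsilon)\}\rceil$ groups of $\lceil K/\epsilon^2\rceil$ subjects. Let $\ip{\cdot}{\cdot}_g$ be the matrix inner product averaged over group $g$. With probability at least $1-\epsilon/p$, both of the following hold.
\begin{itemize}
\item[(a)] For each $D\in\mathcal N$, at least nine tenths of the groups satisfy $|\ip{\Sigma_D}{zz^\top-\Sigma_B}_g|\le\epsilon$ and $\|\Sigma_D\|_g\ge1/2$.
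\item[(b)] For every $D$ carried by a support, the average of $\|\Sigma_D\|_g^2$ over the groups is at most $2\|D\|^2$.
\end{itemize}
Statement (a) follows from Chebyshev's inequality within groups, Hoeffding's inequality across groups, and a union bound. For (b), the Gram matrix of $m\ge K(d+u)$ independent isotropic sub-Gaussian vectors in $\R^d$, divided by $m$, has norm at most two with probability at least $1-2e^{-u}$ (Vershynin, 2018, Theorem 4.6.1). A union bound over supports gives (b).

Choose $\widehat B\in\cB$ such that, for each $D\in\mathcal N$, at least nine tenths of the groups satisfy $|\ip{\Sigma_D}{zz^\top-\Sigma_{\widehat B}}_g|\le2\epsilon$. If there is none, choose a fixed element of $\cB$. Suppose (a) and (b) hold. Write $B-\widehat B=bD'$ with $b\ge0$ and $\|D'\|=1$. Take $D\in\mathcal N$ on the same support with $\|D-D'\|\le1/20$. By (b), $\|\Sigma_{D-D'}\|_g\le1/4$ in at least nine tenths of the groups. In a group with all three properties,
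\[
3\epsilon\ge b\ip{\Sigma_D}{\Sigma_{D'}}_g\ge b\|\Sigma_D\|_g(\|\Sigma_D\|_g-1/4)\ge b/8 .
\]
So $\|\widehat B-B\|\le24\epsilon$ with probability at least $1-\epsilon/p$. In every case, $\|\widehat B-B\|^2\le4\kappa^2p$.

\emph{Step 2: a weight.} Consider averaging a weight over all covariates other than the $r$ relevant ones and the target covariate. This preserves admissibility and, by Jensen's inequality, does not increase $\cQ$. So the unique minimizer $A^*$ depends on at most $r+1$ covariates. By \eqref{eq:scale}, $\E\|A^*(x)\|_F^8\le K'$ for a constant $K'$.

Let $\mathcal A$ be an $\epsilon$-net in $L_2$ of the set of admissible weights with these two properties, chosen inside that set. For each choice of covariates, the set is bounded in a space of dimension at most $2^{r+1}p^2$. Hence $\log|\mathcal A|\le K_\epsilon N_{\rm free}$.

For $A\in\mathcal A$, put $f_A=\ip{A(x)}{zz^\top-\Sigma_{\widehat B}(x)}$. Given the pilot,
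\[
\cQ(A)\le\E f_A^2\le\cQ(A)+K\|\widehat B-B\|^2 .
\]
If Step 1 succeeds, then also $\E f_A^4\le K$. In that case, with $K_\epsilon N_{\rm free}$ fresh subjects, medians of means estimate all $\E f_A^2$ within $\epsilon$, with probability at least $1-\epsilon$. Let $\widehat A$ minimize the estimate. When both steps succeed, \eqref{eq:pyth} gives $\E f_{\widehat A}^2\le\VG+K\epsilon$.

\emph{Step 3: the estimator.} Average \eqref{eq:psi}, with $\widehat A$ and $\widehat B$, over the remaining subjects. The average is conditionally unbiased. Failure of Step 1 adds at most $Kp\cdot\epsilon/p$ to the expected variance of a summand, and failure of Step 2 adds at most $K\epsilon$. Thus
\[
(n-K_\epsilon N_{\rm free})\Var(\hat\theta)\le\VG+K\epsilon .
\]
Since $\VG\ge c$, rescaling $\epsilon$ and taking $a$ large proves the claim.
\end{proof}

\subsection{Proof of Theorem \ref{th:debias}}

Since $\sqrt n\mu\to\infty$, the pilot condition gives $\sup_x\|\Delta(x)\|_2=o_P(1)$. So the $\widehat\Sigma_i$ are positive definite with probability tending to one. Uniformly over $(A_i)$, the objective in \eqref{eq:prog} equals
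\[
\{1+o_P(1)\}\,n^{-1}\sum_i\Var(z_i^\top A_iz_i\mid x_i).
\]

The fourth-moment condition and Minkowski's inequality give $\E\|H(x)\|_F^4\le K$. By \eqref{eq:scale}, $\E\|A^*(x)\|_F^4\le K$. Put $G=n^{-1}\sum_iA^*(x_i)-C_0$, so that $\|G\|_F=O_P(n^{-1/2})$. Symmetrization and the maximal inequality for Rademacher sums give
\[
\E\max_m\Big\|\frac1n\sum_ix_{im}A^*(x_i)-C_m\Big\|_\infty\le K\{\log(pq)/n\}^{1/2}=o(\mu).
\]
Also $\max_i\|A^*(x_i)\|_F=O_P(n^{1/4})$. Hence $A_i=A^*(x_i)-G$ is feasible with probability tending to one. By Chebyshev's inequality, its objective is $\VG+o_P(1)$. This proves the bound on $\widehat V$. The constraint at the target entry forces $n^{-1}\sum_i\|A_i\|_F\ge1/2-\mu$ at every feasible point, so $\widehat V\ge c$ with probability tending to one.

For the solution of \eqref{eq:prog},
\[
\hat\theta-\theta=\frac1n\sum_i\ip{A_i}{z_iz_i^\top-\Sigma_B(x_i)}-\sum_{m\ge1}\Big\langle\frac1n\sum_ix_{im}A_i-C_m,\ \widehat B_m-B_m\Big\rangle .
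\]
The second term is at most $\mu\sum_{m\ge1}\|\widehat B_m-B_m\|_1=o_P(n^{-1/2})$ in absolute value. Given the covariates and the pilot, the first term is an average of independent centered variables, and its variance is $\{1+o_P(1)\}\widehat V/n$. Its Lyapunov ratio is at most
\[
Kn^{-2}\sum_i\|A_i\|_F^4\le Kn^{-4/3}\sum_i\|A_i\|_F^2=O_P(n^{-1/3}).
\]
The conditional central limit theorem completes the proof. \qed

\end{document}
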